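# BIC Context Tree Prediction for Stationary Ergodic Processes: Consistent in Time Average, but Not Pointwise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Processes with finite alphabets are predicted by selecting a context tree with the Bayesian information criterion (BIC), with no bound on the depth, and using the fitted transition probabilities at the current context. For every stationary ergodic process, the time average of the error in these probabilities is shown to tend to zero almost surely. For every stationary process, the expected average error up to time \(n\) is at most a constant times \((\rho_n+n^{\varepsilon-1})^{1/2}\). Here \(\rho_n\) is the best tradeoff between approximation error and penalty among finite context trees, and the constant depends only on \(\varepsilon>0\) and the alphabet size. No mixing, continuity or positivity condition is needed. Both results follow from a finite-sample inequality that does not require stationarity. Pointwise consistency, in contrast, fails even when the sample grows into the past, a setting in which other predictors attain it. For each nondecreasing, unbounded, sublinear penalty per leaf, the predictor is almost surely inconsistent in that setting for a generic stationary ergodic process.

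**Index Terms**—Bayesian information criterion (BIC), context tree, ergodic processes, infinite memory, minimum description length, universal prediction.

## I. INTRODUCTION

Let \(\{X_i\}\) be a stochastic process with values in a finite set \(A\), \(|A|\ge2\). The string \(x_j\ldots x_k\) is written \(x_j^k\), and \(l(s)\) is the length of a string \(s\). The notation \(s\preceq u\) means that \(s\) is a suffix of \(u\), and \(s\prec u\) that it is a proper suffix. Logarithms are natural, \(D(\cdot\|\cdot)\) is the information divergence, and \(\|\cdot\|\) is the maximum norm on \(\mathbb R^A\).

A *finite context tree* is a finite set \(T\) of strings, called leaves, that contains exactly one suffix of every left-infinite sequence. The proper suffixes of the leaves are the *internal nodes*. The empty string is the root, and the children of \(s\) are the strings \(as\), \(a\in A\). A tree with \(m\) internal nodes has \((|A|-1)m+1\) leaves. In Rissanen's context tree model [20], the distribution of the next symbol is determined by the leaf that ends the past. A general stationary process requires an infinite tree.

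Much is known about the shape of the tree selected by BIC. Csiszár and Talata [7] proved consistency under a depth bound \(o(\log n)\), and Garivier [9] removed the bound for processes of finite memory. Talata and Duncan [22] removed it for all stationary ergodic processes: each fixed truncation of the true tree is eventually recovered, almost surely. They also obtained a growing recovery level under mixing and a lower bound on the nonzero transition probabilities. Finite-sample error bounds appear in [10].

These results leave open whether the selected model predicts well. The true tree may have no finite leaves, as is typical of hidden Markov processes. Recovery of each fixed truncation then says only that the estimated tree grows. The predictions are made at its leaves, beyond every fixed level, and these leaves keep changing with the sample.

Predictors that work for all stationary ergodic processes are known. No predictor has an error tending to zero almost surely for all of them [2], [21], but the time average of the error can be made to vanish [1], [14]. If the predicted symbol is fixed and the sample grows into the past, almost sure convergence is possible without averaging [17], [16]; see also [15]. These schemes were designed for the purpose and do not use an information criterion.

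Rates that need no mixing are available for mixtures of models, through their coding redundancy [21], [24], [12]. Selecting a single model is harder to analyze. For general model classes, the cumulative error of the minimum description length predictor can be exponentially larger than that of the mixture [19]. For context trees, a selection rule with optimal coding performance for finite-memory sources was given in [23]. The oracle inequalities of [11] concern penalties of BIC shape with a sufficiently large constant, under a concentration hypothesis verified for mixing processes. A different selection rule is analyzed in [5].

The main result of this paper is that the unrestricted BIC estimator, with its usual penalty, predicts consistently in time average for every stationary ergodic process. Its expected error obeys the standard bound for the mixture over all context trees, up to a constant factor whenever the total redundancy is at least a fixed positive power of \(n\), and up to a factor \(\sqrt{\log n}\) always. The proof controls the union of all trees selected up to time \(n\).

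A second result is that this predictor is not pointwise consistent when the sample grows into the past, and that no nondecreasing, unbounded, sublinear penalty repairs it. The usual route to consistency in time average, which starts from such pointwise convergence, is therefore unavailable for BIC.

Section II states the results, Section III proves them, and Section IV discusses their scope.

## II. PREDICTION RESULTS

For a sample \(x_1^t\), let
\[
N_t(s,a)=|\{1\le i\le t:\ s\preceq x_1^{i-1},\ x_i=a\}|,\qquad M_t(s)=\sum_aN_t(s,a).
\]
Put \(\hat Q_t(a|s)=N_t(s,a)/M_t(s)\), with the uniform distribution used if \(M_t(s)=0\). The negative maximum log-likelihood at \(s\) is
\[
\Lambda_t(s)=-\sum_aN_t(s,a)\log\hat Q_t(a|s).
\]

**Definition 2.1:** With \(\gamma=(|A|-1)/2\), let
\[
\mathrm{BIC}_t(T)=\sum_{s\in T}\Lambda_t(s)+\gamma|T|\log t. \tag{1}
\]
For \(t\ge2\), let \(\hat T_t\) minimize (1) over all finite context trees, with ties resolved by any fixed rule. Let \(\hat T_0\) and \(\hat T_1\) consist of the root. The *BIC predictor* of \(X_i\) is
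\[
\hat P_i=\hat Q_{i-1}(\cdot|s),\qquad\text{where } s\in\hat T_{i-1},\ s\preceq X_1^{i-1}.
\]

**Remark 2.2:** Pruning a tree at an internal node \(v\) with \(M_t(v)\le1\) strictly decreases (1). Hence the minimum is attained, and \(x_1^t\) has a suffix in \(\hat T_t\). It also follows that \(\hat T_t\) is the unrestricted estimator of [22].

The first theorem concerns an arbitrary distribution \(Q\) of \(X_1,X_2,\ldots\). Write \(Q_i=Q(\cdot|X_1^{i-1})\), and define the redundancy of BIC on the sample by
\[
\Delta_n=\max\{0,\ \mathrm{BIC}_n(\hat T_n)+\log Q(X_1^n)\}.
\]
Let \(m_n\) be the number of strings that are internal nodes of at least one of \(\hat T_1,\ldots,\hat T_n\).

**Theorem 2.3:** There is a constant \(C\), depending only on \(|A|\), with the following property. For any process \(Q\) and any \(n\ge2\), with probability at least \(1-Cn^{-2}\),
\[
m_n\le C\left(\frac{\Delta_n}{\log y}+y^2\log n\right) \tag{2}
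\]
and
\[
|\{i\le n:\|\hat P_i-Q_i\|>\delta\}|\le\frac{C\log n}{\delta^2}\left(\frac{\Delta_n}{\log y}+y^2\log n\right), \tag{3}
\]
simultaneously for all \(\delta>0\) and \(2\le y\le n\).

*Proof:* See Section III.

For \(0<\varepsilon\le1\), the choice \(y=\max\{2,n^{\varepsilon/3}\}\) bounds the left side of (3) by \(C_\varepsilon(\Delta_n+n^\varepsilon)/\delta^2\).

For a stationary process \(\{X_i,-\infty<i<\infty\}\), let
\[
Q_i^\infty(a)=\mathrm{Prob}\{X_i=a\mid X_{-\infty}^{i-1}\}.
\]
Let \(h\) be the entropy rate, and let \(h_T\) be the conditional entropy of \(X_0\) given the suffix of the past that lies in \(T\). Following [4], the *index of resolvability* is
\[
\rho_n=\min_T\left\{h_T-h+\frac{|T|\log n}{n}\right\},
\]
the minimum being over finite context trees. It tends to zero for every stationary process.

**Theorem 2.4:** For any stationary ergodic process, almost surely,
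\[
\frac1n\sum_{i=1}^n\|\hat P_i-Q_i^\infty\|\to0\qquad\text{and}\qquad m_n=o(n/\log n). \tag{4}
\]
For any stationary process, any \(n\ge2\) and any \(0<\varepsilon\le1\),
\[
\frac1n\sum_{i=1}^n\mathbb E\|\hat P_i-Q_i^\infty\|\le\min\left\{C_\varepsilon\sqrt{\rho_n+n^{\varepsilon-1}},\ C\sqrt{\rho_n\log n}\right\}, \tag{5}
\]
where \(C\) depends only on \(|A|\), and \(C_\varepsilon\) only on \(|A|\) and \(\varepsilon\).

*Proof:* See Section III.

**Remark 2.5:** For a mixture over all context trees, the redundancy bound and Pinsker's inequality give \(O(\sqrt{\rho_n})\) in place of (5). The following are examples of (5).

- For a process with finite context tree \(T_0\), the bound is \(C\sqrt{|T_0|/n}\,\log n\), however slowly the process mixes.
- If \(h_{A^k}-h=O(e^{-\beta k})\) with \(\beta>0\), the bound is \(O\big((\log n/n)^{\beta/(2\beta+2\log|A|)}\big)\).
- For stationary binary renewal processes, the bound is uniformly \(O(n^{-1/4}\sqrt{\log n})\). Indeed, take \(T=\{1,10,\ldots,10^{k-1},0^k\}\). The string \(0^k1\) has probability at most \(1/(k+1)\), so \(h_T-h=O(k^{-1}\log k)\). Now choose \(k=\lceil\sqrt n\rceil\).

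For the last theorem, replace the penalty \(\gamma\log n\) per leaf by \(f(n)>0\). Let \(\tilde P_n\) be the resulting prediction of \(X_0\) from the sample \(X_{-n}^{-1}\).

**Theorem 2.6:** Let \(f\) be nondecreasing and unbounded, with \(f(n)=o(n)\). In the weak topology on stationary processes with alphabet \(A\), there is a dense \(G_\delta\) set of ergodic processes for which, almost surely,
\[
Q_0^\infty(X_0)=1\qquad\text{but}\qquad\liminf_{n\to\infty}\tilde P_n(X_0)\le0.95.
\]

*Proof:* See Section III.

## III. PROOFS

Throughout, \(C\) denotes constants that depend only on \(|A|\) and may change between occurrences.

Fix \(n\ge2\). Let \(I_t\) be the set of internal nodes of \(\hat T_t\), let \(I=\bigcup_{t\le n}I_t\), and write \(m=m_n=|I|\). The leaves of the tree with internal nodes \(I\) are called *cells*. A time \(i\le n\) is *initial* if \(x_1^{i-1}\in I\). There are at most \(m\) initial times. At every other time, exactly one cell \(c(i)\) is a suffix of \(x_1^{i-1}\).

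For a cell \(c\), put \(\theta_c=\hat Q_n(\cdot|s)\), where \(s\) is the suffix of \(c\) in \(\hat T_n\). Define
\[
V=\sum_{i\le n\text{ not initial}}\|Q_i-\theta_{c(i)}\|^2,\qquad
V'=\sum_c\max_{t\le n}M_t(c)\|\hat Q_t(\cdot|c)-\theta_c\|^2.
\]

Five lemmas are stated first. The theorems are deduced from them, and the lemmas are then proved in order.

**Lemma 3.1:** Let \(T\) minimize \(\sum_{s\in T}\Lambda_t(s)+f|T|\), where \(f>0\).

a) If \(v\in T\), and \(U\) is the leaf set of a finite complete subtree rooted at \(v\), then
\[
2\sum_{u\in U}M_t(u)\|\hat Q_t(\cdot|u)-\hat Q_t(\cdot|v)\|^2\le f\,(|U|-1).
\]

b) If \(v\) is an internal node of \(T\) and \(U=\{u\in T:u\succ v\}\), then
\[
\Lambda_t(v)-\sum_{u\in U}\Lambda_t(u)\ge f\,(|U|-1).
\]
In particular, \(M_t(v)\ge f/\log|A|\).

**Lemma 3.2:** For any process, with probability at least \(1-n^{-2}\), inequality (2) holds for all \(y\ge2\).

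**Lemma 3.3:** For any process, with probability at least \(1-Cn^{-2}\),
\[
V+V'\le C\big(\Delta_n+(m+1)\log n\big).
\]

**Lemma 3.4:** For any sample \(x_1^n\) and \(0<\delta\le1\), the number of noninitial times \(i\le n\) with \(\|\hat P_i-\theta_{c(i)}\|>\delta\) is at most
\[
C\delta^{-2}\big(V'+(m+1)\log n\big).
\]

For \(f\) as in Theorem 2.6, let \(E_N\subset A^{\mathbb Z}\) be the set of sequences for which \(\tilde P_n(x_0)\le0.95\) for some \(n\ge N\).

**Lemma 3.5:** Let \(Y\) be a uniformly random shift of a periodic sequence, and let \(N\ge1\) and \(\varepsilon>0\). On an extension of the probability space, there are a stationary process \(X\) and an event \(K\) independent of \(Y\) such that
\[
\mathrm{Prob}(K)\ge\tfrac13,\qquad\mathrm{Prob}\{X_i\ne Y_i\}\le\varepsilon\ \text{ for all } i,\qquad\mathrm{Prob}(K\cap\{X\notin E_N\})\le\varepsilon.
\]

*Proof of Theorem 2.3:* Inequality (2) is Lemma 3.2. For (3), it may be assumed that \(\delta<1\). If \(\|\hat P_i-Q_i\|>\delta\), then either \(i\) is initial, or \(\theta_{c(i)}\) is at distance greater than \(\delta/2\) from \(Q_i\) or from \(\hat P_i\). By Lemma 3.4, the number of such times is at most
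\[
m+4\delta^{-2}V+C\delta^{-2}\big(V'+(m+1)\log n\big).
\]
Lemma 3.3, inequality (2) and \(\log y\le\log n\) give (3). ∎

*Proof of Theorem 2.4:* Apply Theorem 2.3 to the conditional distribution of \(X_1,X_2,\ldots\) given \(X_{-\infty}^0\). Then \(Q_i=Q_i^\infty\). If the right side of (3) is written as \(\Gamma/\delta^2\), integration gives
\[
\frac1n\sum_{i=1}^n\|\hat P_i-Q_i^\infty\|\le\int_0^\infty\min\left\{1,\frac{\Gamma}{n\delta^2}\right\}d\delta=2\sqrt{\Gamma/n}. \tag{6}
\]

For an ergodic process, the ergodic theorem yields, almost surely and for every \(k\),
\[
-\frac1n\sum_{i=1}^n\log Q_i^\infty(X_i)\to h,\qquad\frac1n\mathrm{BIC}_n(A^k)\to h_{A^k}.
\]
Since \(h_{A^k}\to h\), it follows that \(\Delta_n=o(n)\) almost surely. Now (2), (6) and the Borel–Cantelli lemma, with \(y=n^{1/3}\), prove (4).

For (5), fix a finite tree \(T\). If \(X_1^{i-1}\) has a suffix in \(T\), let \(q_i\) be the stationary conditional distribution of a symbol given that suffix. Otherwise let \(q_i\) be uniform; this happens fewer than \(|T|\) times. Put
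\[
Z=\sum_{i=1}^n\log\frac{Q_i^\infty(X_i)}{q_i(X_i)}.
\]
Then \(\Delta_n\le Z^++\gamma|T|\log n\) and \(\mathbb EZ\le n(h_T-h)+|T|\log|A|\). Also \(\mathbb Ee^{-Z}\le1\), so \(\mathbb EZ^-\le1\). Minimizing over \(T\) gives \(\mathbb E\Delta_n\le Cn\rho_n\).

Take expectations in (6), with \(y=\max\{2,n^{\varepsilon/3}\}\) and with \(y=2\). The exceptional event contributes at most \(Cn^{-2}\). Jensen's inequality and \(n\rho_n\ge\log n\) give (5). ∎

*Proof of Theorem 2.6:* The stationary measures form a compact metrizable space. The measures on periodic orbits are dense in it, and the ergodic measures form a dense \(G_\delta\) set [18]. The entropy rate is an infimum of continuous functions and vanishes on periodic orbits. Hence the measures of entropy zero also form a dense \(G_\delta\) set. For these, \(Q_0^\infty(X_0)=1\) almost surely.

The set \(E_N\) is open. Therefore, for each cylinder \(F\) and each \(\eta>0\), the set
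\[
\{Q:\ Q(E_N\cap F)>Q(F)/3-\eta\} \tag{7}
\]
is open. If \(F\) depends on \(k\) coordinates, the distribution \(Q\) of the process in Lemma 3.5 satisfies
\[
Q(E_N\cap F)\ge\tfrac13\mathrm{Prob}\{Y\in F\}-(k+1)\varepsilon\ge\tfrac13Q(F)-(2k+1)\varepsilon.
\]
As \(\varepsilon\to0\), this distribution tends to that of \(Y\). Thus (7) is dense.

Intersect the sets (7) over all \(N\), \(F\) and rational \(\eta>0\). For a measure in the intersection, \(Q(E_N\cap F)\ge Q(F)/3\) holds for all cylinders, and hence for all Borel sets \(F\). Taking \(F\) to be the complement of \(E_N\) gives \(Q(E_N)=1\) for every \(N\). Baire's theorem completes the proof. ∎

*Proof of Lemma 3.1:* In a), \(\sum_{u\in U}N_t(u,a)\le N_t(v,a)\). Consequently,
\[
\sum_{u\in U}M_t(u)D\big(\hat Q_t(\cdot|u)\|\hat Q_t(\cdot|v)\big)\le\Lambda_t(v)-\sum_{u\in U}\Lambda_t(u).
\]
The right side is at most \(f(|U|-1)\), since replacing \(v\) by \(U\) cannot improve \(T\). Pinsker's inequality gives a). Part b) follows by replacing \(U\) with \(v\), and from \(\Lambda_t(v)\le M_t(v)\log|A|\). ∎

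*Proof of Lemma 3.2:* As in [6], [9], [22], the maximum likelihood is compared with the Krichevsky–Trofimov (KT) distribution [13], and Barron's inequality [3] is applied. The codes below switch between models, in the spirit of [8]. Their switching times are stopping times, which need not be encoded.

The KT rule at \(s\) assigns to the symbol \(a\) at time \(i\) the probability
\[
\frac{N_{i-1}(s,a)+1/2}{M_{i-1}(s)+|A|/2}.
\]
Let \(L_t(s)\) be its total logarithmic loss over the times \(i\le t\) with \(s\preceq x_1^{i-1}\). With \(M_t^+=\max\{M_t,1\}\), the standard bound [7] is
\[
|L_t(s)-\Lambda_t(s)-\gamma\log M_t^+(s)|\le C_0, \tag{8}
\]
where \(C_0\) depends only on \(|A|\). Put \(C_1=(|A|+1)C_0\).

*Step 1: A family of codes.* A *scheme* \(\sigma\) consists of a finite context tree with set of internal nodes \(J\), a set of marked nodes in \(J\), and an integer \(k_w\ge0\) for each marked node \(w\).

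Let \(J_w\) consist of the nodes of \(J\) whose longest marked suffix is \(w\). Let \(U_w\) consist of the children of these nodes that are outside \(J_w\). Define \(J_*\) and \(U_*\) in the same way from the nodes of \(J\) with no marked suffix, and let \(U_*\) consist of the root if \(J_*\) is empty. Every element of \(U_*\) or \(U_w\) is either a leaf or marked.

Set \(\tau_u=0\) for the leaves. Working toward the root, let \(\tau_w\) be the first time \(t\ge\max_{u\in U_w}\tau_u\) at which
\[
L_t(w)-\sum_{u\in U_w}L_t(u)\ge k_w-C_1|J_w|, \tag{9}
\]
with \(\tau_w=\infty\) if there is no such time.

The symbol \(x_i\) is predicted as follows. Start at the suffix \(u\) of \(x_1^{i-1}\) in \(U_*\). While \(u\) is marked and \(i\le\tau_u\), replace it by the suffix of \(x_1^{i-1}\) in \(U_u\). Use the KT rule at the node reached. If a required suffix does not exist, use the uniform distribution. This can happen only when \(x_1^{i-1}\in J\), hence at most \(|J|\) times. Whether \(i\le\tau_u\) is determined by \(x_1^{i-1}\), so these predictions define a probability distribution \(P_\sigma\).

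Suppose that all \(\tau_w\le n\). The stopping times do not increase with depth. Therefore the rule at \(u\in U_w\) is used exactly at the times \(i\in(\tau_u,\tau_w]\) with \(u\preceq x_1^{i-1}\). For \(u\in U_*\), the interval is \((\tau_u,n]\). Adding the losses and using (9),
\[
\begin{aligned}
-\log P_\sigma(x_1^n)&\le\sum_{u\in U_*}L_n(u)-\sum_w\Big(L_{\tau_w}(w)-\sum_{u\in U_w}L_{\tau_w}(u)\Big)+|J|\log|A|\\
&\le\sum_{u\in U_*}L_n(u)-\sum_wk_w+C|J|.
\end{aligned}\tag{10}
\]

There are at most \(2^{|A|j}\) trees with \(j\) internal nodes, and \(1+\sum_{k\ge0}e^{-k/2}<4\). Hence the weights
\[
\omega(\sigma)=2^{-(|A|+3)|J|-1}\exp\Big(-\tfrac12\sum_wk_w\Big)
\]
sum to at most one. By Markov's inequality, with probability at least \(1-n^{-2}\),
\[
\omega(\sigma)P_\sigma(X_1^n)\le n^2Q(X_1^n)\qquad\text{for all }\sigma. \tag{11}
\]

*Step 2: The scheme given by the selected trees.* Take \(J=I\). For \(z\in I\), let \(t(z)\) be the last time \(t\le n\) with \(z\in I_t\). This function does not increase with depth. Mark \(w\) if \(t(w)<n\) and either \(w\) is the root or its parent has a larger value of \(t(\cdot)\). Then
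\[
U_*=\hat T_n,\qquad U_w=\{u\in\hat T_{t(w)}:u\succ w\}.
\]
For the second identity, note that any \(z\in I_{t(w)}\) with \(z\succeq w\) satisfies both \(t(z)\ge t(w)\) and \(t(z)\le t(w)\).

Associate the time \(t=n\) with \(U_*\), and the time \(t=t(w)\) with \(U_w\). From each of these sets discard one string with the largest count \(M_t\). Call the remaining strings *charged*, and put
\[
r(u)=t/M_t^+(u)\ge1
\]
for each of them, using its associated time. There are \((|A|-1)m\) charged strings.

Let \(k_w\) be the integer part of \(\gamma\sum\log r(u)\), summed over the charged \(u\in U_w\). The count of the discarded string is at most \(M_t(w)\). Hence Lemma 3.1 b) and (8) show that (9) holds at time \(t(w)\). By induction toward the root, \(\tau_w\le t(w)\), so (10) applies. Moreover, by (8),
\[
\sum_{u\in U_*}L_n(u)\le\mathrm{BIC}_n(\hat T_n)-\gamma\sum_{u\in U_*\text{ charged}}\log r(u)+C(m+1).
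\]
Combining this with (10) and (11) gives
\[
\sum_{u\text{ charged}}\log r(u)\le C(\Delta_n+m+\log n). \tag{12}
\]

*Step 3: Few charged strings have \(r(u)\le y\).* If such a string has count zero, its associated time is at most \(y\). Its parent then occurs among the first \(y\) symbols. There are at most \(|A|y^2\) strings of this kind.

Classify the others by the integers \(i\ge j\ge0\) for which
\[
2^i\le t<2^{i+1},\qquad2^j\le M_t(u)<2^{j+1}.
\]
Suppose that \(u\prec u'\) are charged, with times \(t\) and \(t'\). Then \(u'\in U_{w'}\) for some \(w'\succeq u\), and \(t'<t\). Since a string of largest count was discarded from \(U_{w'}\),
\[
M_{t'}(u')\le M_{t'}(w')/2\le M_t(u)/2.
\]
Thus no string in a class is a suffix of another. Their occurrences end at distinct times, so the class has at most \(2^{i+1-j}\) members.

The condition \(r(u)\le y\) forces \(2^{i-j}<2y\). Summing over \(j\) and \(i\) gives at most \(Cy\log n\) strings. By (12),
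\[
(m-Cy^2\log n)\log y\le C(\Delta_n+m+\log n).
\]
This proves (2) for all \(y\ge y_0\), where \(y_0\) depends only on \(|A|\). For \(2\le y<y_0\), use the bound at \(y_0\) and enlarge \(C\). ∎

*Proof of Lemma 3.3:* The first part is the Hellinger argument of [4]. Let each distribution \(q_i\) be determined by \(X_1^{i-1}\), and put \(\alpha_i=\sum_a\sqrt{q_i(a)Q_i(a)}\). Since \(\alpha e^{1-\alpha}\le1\), the product
\[
\prod_{i\le n}e^{1-\alpha_i}\sqrt{q_i(X_i)/Q_i(X_i)}
\]
has expectation at most one. Also \(1-\alpha_i\ge\|Q_i-q_i\|^2/8\). Hence, with probability at least \(1-e^{-x}\),
\[
\sum_{i\le n}\|Q_i-q_i\|^2\le4\sum_{i\le n}\log\frac{Q_i(X_i)}{q_i(X_i)}+8x. \tag{13}
\]

Apply this to every finite tree whose leaves carry distributions obtained from count vectors in \(\{0,\ldots,n\}^A\). The prediction is uniform when the observed past is an internal node. For \(k\) internal nodes there are at most \(n^{C_2(k+1)}\) such models, where \(C_2\) depends only on \(|A|\). With \(x=(C_2+3)(k+1)\log n\), inequality (13) holds for all these models and all \(k\), with probability at least \(1-n^{-2}\).

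The model fitted at time \(n\) is one of them, and has \(k\le m\). Its logarithmic loss is at most \(\mathrm{BIC}_n(\hat T_n)+m\log|A|\). This proves the bound on \(V\).

Next, with probability at least \(1-2|A|n^{-3}\), all strings \(s\) and all \(t\le n\) satisfy
\[
\Big\|N_t(s,\cdot)-\sum_{i\le t:\ s\preceq X_1^{i-1}}Q_i\Big\|^2\le3M_t(s)\log n. \tag{14}
\]
To see this, fix \(0\le l<j\le n\), \(1\le k\le n\) and \(a\in A\). The string \(s=X_{j-l}^{j-1}\) is known before time \(j\). Sum the martingale differences \(1\{X_i=a\}-Q_i(a)\) over the first \(k\) times \(i\in[j,n]\) with \(s\preceq X_1^{i-1}\), or over all of them if there are fewer. By the Azuma–Hoeffding inequality, the sum exceeds \(\sqrt{3k\log n}\) in absolute value with probability at most \(2n^{-6}\). A union bound gives (14), because every string with a positive count has a first occurrence.

By (14) and convexity,
\[
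M_t(c)\|\hat Q_t(\cdot|c)-\theta_c\|^2\le6\log n+2\sum_{i:\,c(i)=c}\|Q_i-\theta_c\|^2.
\]
Thus \(V'\le2V+C(m+1)\log n\). ∎

*Proof of Lemma 3.4:* Call the times to be counted *discordant*. Declare a cell *active* if it has a discordant time, and let \(i(c)\) be its last one. The *type* of \(c\) is obtained by rounding each coordinate of \(\theta_c\) down to a multiple of \(\delta/4\).

Repeat the following round until no cell is active. Choose the active cell \(c_0\) with the largest \(i(c_0)\), and put \(t=i(c_0)-1\). Let \(v\preceq c_0\) be the leaf of \(\hat T_t\) used at that time, and let \(P=\hat Q_t(\cdot|v)\). Deactivate all active cells \(c\succeq v\) whose type is at distance greater than \(\delta/2\) from \(P\). Denote this set of cells by \(\mathcal B\). It contains \(c_0\), so the procedure terminates.

Each \(c\in\mathcal B\) has \(i(c)\le t+1\), and therefore at most \(1+M_t(c)\) discordant times. It also satisfies \(\|\theta_c-P\|>\delta/4\). Let
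\[
J(\mathcal B)=\{z:\ v\preceq z\prec c\text{ for some }c\in\mathcal B\}\subset I.
\]
The cells of \(\mathcal B\) are leaves of the subtree rooted at \(v\) with internal nodes \(J(\mathcal B)\). Lemma 3.1 a) gives
\[
\sum_{c\in\mathcal B}M_t(c)\|\hat Q_t(\cdot|c)-P\|^2\le C|J(\mathcal B)|\log n.
\]
For \(t\le1\), this holds because the left side is zero. By the triangle inequality,
\[
\frac{\delta^2}{16}\sum_{c\in\mathcal B}M_t(c)\le C|J(\mathcal B)|\log n+2\sum_{c\in\mathcal B}M_t(c)\|\hat Q_t(\cdot|c)-\theta_c\|^2. \tag{15}
\]

Each node \(z\in I\) belongs to \(J(\mathcal B)\) in at most \(1+5^{|A|}\) rounds. Indeed, after the first such round, the types of all active cells extending \(z\) lie within \(\delta/2\) of a single distribution. At most \(5^{|A|}\) types remain among them. Each later round with \(z\in J(\mathcal B)\) deactivates a cell extending \(z\), and with it every active cell of the same type that extends \(z\).

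Sum (15) over the rounds. Every cell is deactivated at most once, so the right sides add up to at most \(Cm\log n+2V'\). Adding one discordant time for each of the \((|A|-1)m+1\) cells proves the lemma. ∎

*Proof of Lemma 3.5:* A sparse perturbation is added to \(Y\). It is arranged on many time scales, and each scale makes different positions ambiguous.

*Step 1: Blocks.* Identify \(A\) with the integers modulo \(|A|\), and let \(\pi\) be the least period of \(Y\). Choose \(r\ge4\) so that \(B=2^r+6\) satisfies
\[
4/B\le\varepsilon,\qquad\lfloor2B/\pi\rfloor>24.
\]
Let \(G=\mathbb F_2^r\), with addition \(\oplus\). Its elements are also read as the integers \(0,\ldots,2^r-1\). For \(b\in G\) and a bit \(z\), define the block
\[
\beta(b,z)=0^b\,1\,0^{2^r-1-b}\ 0\,z\,0\,1\,1\,0.
\]
It has length \(B\) and at most four ones. In a concatenation of blocks, the pattern \(11\) identifies the block boundaries.

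List the elements of \(G\times(G\setminus\{0\})\) as \((b_j,v_j)\), \(1\le j\le S\). Fix an integer \(R\ge\max\{2,(3S+1)/\varepsilon\}\). Put \(\kappa_j=3^j\kappa\), where the integer \(\kappa\) will be chosen last, sufficiently large.

*Step 2: Polynomial sequences.* Let \(H_0=\{0\}\). For \(1\le j\le S\), let \(H_j\) be the group of functions \(\mathbb Z\to G\) of the form
\[
g(t)=\bigoplus_{i=0}^{2\kappa_j}\binom ti c_i,\qquad c_i\in G,\quad c_i\in\{0,v_j\}\ \text{ for }i\ge\kappa_j.
\]
These groups increase with \(j\). If \(2^q\) is the least power of two exceeding \(2\kappa_S\), all their elements have period \(2^q\).

By Newton's difference formula, a polynomial sequence of degree less than \(k\) can take arbitrary values at \(k\) consecutive integers, and is determined by them. Applying this in \(G/\{0,v_j\}\) and in \(\{0,v_j\}\) gives two facts.

(i) An element of \(H_j\) that vanishes at \(\kappa_j\) consecutive integers takes all its values in \(\{0,v_j\}\).

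(ii) Every assignment of values in \(\{0,v_j\}\) to \(2\kappa_j+1\) consecutive integers extends to exactly one element of \(H_j\).

Let \(z(t)\) be a binary de Bruijn sequence of period \(2^q\), so that any \(q\) consecutive bits determine \(t\) modulo \(2^q\). Put \(p=\operatorname{lcm}(\pi,2^qB)\). For large \(\kappa\), we have \(\kappa_1\ge q+1\).

*Step 3: The sample sizes and the process.* The function \(\phi(n)=n/f(n)\) tends to infinity, and \(\phi(n+1)\le2\phi(n)\). Let \(n_j\) be the first \(n\) with
\[
\phi(n)\ge\zeta_j:=\frac{(8R)^{j-S}\,p\,|H_j|}{25\log|A|},
\]
and put \(n_0=p\). For large \(\kappa\), we have \(n_1\ge N\) and, for \(1\le j\le S\),
\[
\zeta_j\le\phi(n_j)\le2\zeta_j,\qquad n_j\ge4R\,n_{j-1}\frac{|H_j|}{|H_{j-1}|}. \tag{16}
\]
For \(j\ge2\), the last inequality follows from \(n_j/n_{j-1}\ge\zeta_j/(2\zeta_{j-1})\), since \(f\) is nondecreasing. For \(j=1\), it follows from \(n_1\ge f(n_1)\zeta_1\), since \(f\) is unbounded.

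For \(g\in H_S\), concatenate the blocks \(\beta(g(t),z(t))\), \(0\le t<p/B\). Let \(W(\{g\})\) consist of \(R\) copies of this word. Positions outside the first copy are called *clean*.

For a coset \(\Gamma\) of \(H_j\) in \(H_S\), \(j\ge1\), form its *cycle* by concatenating the words \(W(\Gamma')\) over the cosets \(\Gamma'\subset\Gamma\) of \(H_{j-1}\), in a fixed order. Denote its length by \(\lambda_j\). Let \(W(\Gamma)\) consist of \(\lceil Rn_j/\lambda_j\rceil\) copies of the cycle. By induction from (16),
\[
p\le\lambda_j\le n_j/2,\qquad Rn_j\le l(W(\Gamma))\le2Rn_j. \tag{17}
\]

Let \(e\) be a uniformly random shift of the periodic extension of \(W(H_S)\), independent of \(Y\). Set \(X=Y+e\) modulo \(|A|\). Then \(X\) is stationary, and \(\mathrm{Prob}\{X_i\ne Y_i\}\le4/B\le\varepsilon\).

Two occurrences in \(X\) of a string of length at least \((q+1)B\) are a multiple of \(p\) apart. Indeed, on \(2B\) consecutive positions, \(X\) differs from \(Y\) at most 12 times, whereas distinct shifts of \(Y\) differ more than 24 times. The distance is therefore a multiple of \(\pi\), and the corresponding parts of \(e\) agree. The patterns \(11\) and the de Bruijn bits then show that it is a multiple of \(2^qB\).

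Suppose that the origin lies in a copy of \(W(\{g\})\), in a block with index \(t\), and is preceded by \(b\) symbols of that block. Let \(K\) be the event that \(g(t)>b\). It is independent of \(Y\). Given \(t\) and \(b\), the value \(g(t)\) is uniform on \(G\), so
\[
\mathrm{Prob}(K)=(2^r-1)/(2B)\ge1/3.
\]

Put \(l_j=b_j+\kappa_jB\) and \(l_j'=b_j+2\kappa_jB\le p\). For each \(j\), read as a circular word the part of \(X\) over the cycle of length \(\lambda_j\) that contains the origin. Call one of its positions *spoiled* if, for some \(l\le l_j'\), more than half of the positions with the same \(l\) preceding symbols are not clean. The maximal classes of positions with this property are disjoint, and a fraction \(1/R\) of all positions are not clean. Hence at most a fraction \(2/R\) are spoiled.

By (17), outside an event of probability at most \((3S+1)/R\le\varepsilon\), all of the following hold:

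- the origin is clean;
- it is not spoiled for any \(j\);
- for each \(j\), the positions \(-n_j,\ldots,0\) lie in one copy of a word \(W(\Gamma)\), with \(\Gamma\) a coset of \(H_j\).

Assume these properties and \(K\). It remains to show that \(X\in E_N\).

*Step 4: The empirical frequencies.* Choose \(j\) with \(b_j=b\) and \(v_j=g(t)\oplus b\). Write \(w_l=X_{-l}^{-1}\), and let \(l_j\le l\le l_j'\).

Every clean occurrence of \(w_l\) in the cycle has the same phase modulo \(p\) as the origin. These occurrences correspond to a set \(\Gamma_l\) of functions \(g'\in g\oplus H_j\). Each function contributes
\[
\nu=\Big(1-\frac1R\Big)\frac{\lambda_j}{p|H_j|}
\]
of them. Every \(g'\in\Gamma_l\) agrees with \(g\) at \(t-\kappa_j,\ldots,t-1\). By (i), \(g'(t)\) is either \(g(t)\) or \(b\). In both cases, the first \(b\) symbols of block \(t\) are zeros.

By (ii), some element of \(H_j\) vanishes at \(t-2\kappa_j,\ldots,t-1\) and equals \(v_j\) at \(t\). Adding it preserves \(\Gamma_l\) and exchanges the two values of \(g'(t)\). Hence exactly half of the clean occurrences of \(w_l\) are followed by a symbol different from \(X_0\). Since the origin is not spoiled, this is true of at least a quarter of all occurrences in the cycle. Facts (i) and (ii) also give
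\[
|\Gamma_{l_j}|=2^{\kappa_j+1},\qquad|\Gamma_{l_j'}|=2.
\]

Let \(M\) and \(\hat Q\) now refer to the sample \(X_{-n_j}^{-1}\), and put \(k=\lfloor n_j/\lambda_j\rfloor-1\). By (17), \(k\ge\max\{1,n_j/(3\lambda_j)\}\). The sample count of each string \(w_la\) lies between \(k\) and \(k+2\le3k\) times its count in the cycle. It follows that
\[
\hat Q(X_0|w_l)\le\frac{3\cdot\frac34}{3\cdot\frac34+\frac14}=0.9\qquad(l_j\le l\le l_j'). \tag{18}
\]
Using (16), it also follows that
\[
M(w_{l_j'})\le12k\nu\le\frac{12n_j}{p|H_j|}<\frac{f(n_j)}{\log|A|}, \tag{19}
\]
\[
M(w_{l_j})\ge2^{\kappa_j+1}k\nu\ge\frac{2^{\kappa_j}f(n_j)}{75(8R)^S\log|A|}. \tag{20}
\]

*Step 5: The selected context.* Let \(w_l\) be the leaf used by \(\tilde P_{n_j}\). By (19) and Lemma 3.1 b), the string \(w_{l_j'}\) is not an internal node, so \(l\le l_j'\). If \(l\ge l_j\), then (18) gives \(\tilde P_{n_j}(X_0)\le0.9\).

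If \(l<l_j\), apply Lemma 3.1 a) to the smallest complete subtree rooted at \(w_l\) that has \(w_{l_j}\) as a leaf. With (20), this gives
\[
\|\hat Q(\cdot|w_{l_j})-\tilde P_{n_j}\|^2\le C(8R)^SB(\kappa_j+1)2^{-\kappa_j}.
\]
For large \(\kappa\), the right side is less than \(0.05^2\) for every \(j\). By (18), \(\tilde P_{n_j}(X_0)\le0.95\). Since \(n_j\ge N\), in both cases \(X\in E_N\). ∎

## IV. DISCUSSION

The unrestricted BIC estimator was shown to learn the transition probabilities of every finite-alphabet stationary ergodic process, almost surely in time average. The mixing and positivity conditions under which [22] obtains a rate for recovering the tree are not needed for a rate of prediction. No claim is made here about the recovery level itself.

Two properties of context trees prevent the poor behavior that model selection can show in general classes [19]. First, a subtree that BIC uses and later abandons can be turned into a saving in code length, so the union of the selected trees is small. Second, a selected leaf is optimal against all its refinements at once. Processing the errors backward in time therefore uses each node of the union only a bounded number of times.

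Several questions remain open. When \(n\rho_n\) grows more slowly than every power of \(n\), the bound (5) exceeds the mixture bound by a factor of up to \(\sqrt{\log n}\), which may be an artifact of the proof. The results concern the maximum norm, and do not settle the logarithmic loss of a smoothed BIC predictor. The processes in Theorem 2.6 have entropy zero, and it is not shown that the same failure occurs when all transition probabilities are bounded away from zero. Finally, Theorems 2.4 and 2.6 leave undecided whether \(\mathbb E\|\hat P_n-Q_n^\infty\|\) tends to zero, without averaging, for every stationary ergodic process.
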